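# Limits of Global Convergence for Delaunay-based Optimization with Kernel Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Δ-DOGS algorithm selects evaluation points by minimizing an interpolant minus $K$ times an uncertainty function. Its convergence theorem asks $K$ to dominate the curvature of every interpolation error. We show that a large $K$ cannot replace this assumption, and that a change of kernel does not help. Consider a kernel of Hölder smoothness $\beta>0$ on the cube of dimension $d\ge2$, with $d+\beta>5$ and a sufficiently rich native space. We construct one $C^2$ cost function such that, for every $K$, some finite initial set makes the algorithm miss the minimum value by at least $1$ forever. This covers the cubic spline of Δ-DOGS for $d\ge3$. In odd dimensions $d\ge3$, that spline needs exactly $(d+3)/2$ continuous derivatives of the cost function for its worst error over initial sets to vanish as $K\to\infty$, and no such kernel with $\beta>2$ needs fewer. A second example shows that, already in the plane, no linear nested scheme with $C^2$ interpolants controls the curvature of the error by that of the cost function.

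## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in B=[0,1]^d, \tag{1}$$

when only values of $f$ are available.

Response surface methods for (1) fit an interpolant $p$ to the known values and use it to choose the next point. The interpolant is usually built from a kernel, as in the radial basis function method [5] and in expected improvement. The latter converges for cost functions in the native Hilbert space of the kernel [2]. Yarotsky [16] showed that, with the Gaussian kernel, it can fail for a smooth function outside that space.

The Δ-DOGS algorithm of Beyhaghi, Cavaglieri and Bewley [1] takes its uncertainty function from a Delaunay triangulation, so that the interpolant can be chosen freely. Its authors choose the cubic polyharmonic spline for its behavior on clustered points. Their convergence theorem allows any initial set and mentions no native space. It assumes instead that

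$$K\ge \tfrac12\lambda_{\max}\big(\nabla^2f(x)-\nabla^2p_n(x)\big) \tag{2}$$

at every step $n$, on the simplex containing the minimizer. This suggests that two derivatives of $f$ and a large $K$ should suffice. On an interval (2) is indeed harmless: the tridiagonal equations of the natural cubic spline give $\|p''\|_\infty\le3\|f''\|_\infty$ for all nodes.

In higher dimensions, the standard stability estimates outside the native space require quasi-uniform points or depend on the mesh ratio [6, 9]. Vazquez and Bect [14] drew attention to the lack of such estimates for arbitrary designs. Schölpple and Steinwart [12] proved that the smoothness of a class must grow with the dimension if the class is to fit in the native space of a bounded kernel. These results limit the available proofs, but they do not show that Δ-DOGS fails. Even an unbounded interpolation error is not enough, since a negative error attracts the search, and later evaluations may remove the error.

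We construct an error which is large, essentially nonnegative, and survives all later evaluations. The kernel need not be radial or stationary. The evaluation points lie near a hyperplane, and their small offsets make a tiny perturbation of $f$ indistinguishable from a large smooth function. Two classical tools are used: the smoothing property of the Radon transform [10] and Matérn's hard-core process [8].

The paper is organized as follows. Section 2 states and proves the counterexample, a matching positive result, and a lower bound for the right side of (2). Section 3 applies them to the usual kernels, and Section 4 lists what remains open.

## 2 Description of the examples

Fix a finite set $V\subset B$ containing the vertices of $B$. All sets of evaluation points are finite and contain $V$. For such a set $X$, let $P_Xf$ be the interpolant of $f$. On a Delaunay simplex of $X$ with circumcenter $x_C$ and circumradius $R$, let $e_X(x)=R^2-|x-x_C|^2$.

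**Algorithm 1** ([1]). *Given an initial set $X_0$, repeat for $n=0,1,\dots$:*

1. *Form the search function $c_n=P_{X_n}f-K_n\,e_{X_n}$.*
2. *Choose a global minimizer $x_n$ of $c_n$ on $B$.*
3. *Evaluate $f(x_n)$ and set $X_{n+1}=X_n\cup\{x_n\}$.*

The basic version has $K_n=K$. The *gap* of a run is the infimum of $f$ over $\bigcup_nX_n$, minus $\min_Bf$. A stopping rule can only increase it.

For $\beta>0$, let $\mathrm{Lip}(\beta)$ denote the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Let $\Phi$ be a positive definite kernel on $B$, with native space $\mathcal H$ and norm $\|\cdot\|$. We call $\Phi$ *admissible of order $\beta$* if $\Phi\in\mathrm{Lip}(\beta)$ on $B\times B$ and one of the following holds:

- **(a)** $\mathcal H$ contains $C^\infty(B)$;
- **(b)** $\beta>2$, and there is a positive $\omega\in C^\infty(B)$ such that $\omega\pi\in\mathcal H$ for every polynomial $\pi$.

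In the first two theorems, $P_Xf$ is the interpolant of least norm in $\mathcal H$.

**Theorem 1.** *Let $d\ge2$, let $\Phi$ be admissible of order $\beta$, and let*

$$\tfrac52<s<m:=\tfrac{d+\beta}2 .$$

*There is a function $f\in H^s(B)\cap\mathrm{Lip}(s-\frac12)\subset C^2(B)$ with the following property. For every $\bar K>0$ there is an initial set from which every run of Algorithm 1 with $0\le K_n\le\bar K$ has gap at least $1$.*

Throughout, $\alpha=\min(\beta,4)/2$.

**Theorem 2.** *Let $\Phi$ be admissible of order $\beta>2$, and let $f\in\mathcal H$. From any initial set, every run with constant $K>0$ has gap at most*

$$\max_{0\le t\le d}\big(C\|f\|\,t^{\alpha/2}-Kt\big), \tag{3}$$

*where $C$ depends only on $\Phi$. This bound tends to $0$ as $K\to\infty$.*

The last theorem is not restricted to kernels. A *linear nested scheme* assigns to each $X$ a linear map from data $f|_X$ to an interpolant $P_Xf\in C^2(B)$, such that $P_{X'}P_X=P_X$ whenever $X\subset X'$. In words, new data which agree with the current model leave it unchanged. Every admissible kernel of order $\beta>2$ gives such a scheme.

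**Theorem 3.** *Let $d\ge2$, and fix a linear nested scheme. For every $N\ge1$ there are a set $X$ with $|X\setminus V|\le N$, a function $f\in C^2(B)$ with $I\preceq\nabla^2f\preceq3I$, and an interior point $z$, such that*

$$\lambda_{\max}\big(\nabla^2f(z)-\nabla^2P_Xf(z)\big)\ge cN-C .$$

*Here $c>0$ depends only on $d$, and $C$ is independent of $N$. If the scheme reproduces affine functions, $z$ can be taken to be the global minimizer of $f$.*

**Remark 1.** The obstruction lies in the surrogate. Piecewise linear interpolation on the Delaunay triangulation satisfies (2) with $K=\frac12\|\nabla^2f\|_\infty$. Fefferman [4] constructed linear interpolation operators whose $C^2$ norms are bounded independently of the nodes, so nestedness cannot be omitted from Theorem 3.

The following subsections develop the components of the proofs.

### 2.1 Kernel interpolation

Write $\Phi_x=\Phi(\cdot,x)$ and $S(X)=\operatorname{span}\{\Phi_x:x\in X\}$. On $\mathcal H$, the map $P_X$ is the orthogonal projection onto $S(X)$. Every $u\in\mathcal H$ satisfies

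$$\begin{aligned}|u(x)-u(y)|&\le C\|u\|\,|x-y|^{\min(\alpha,1)},\\ |\nabla u(x)-\nabla u(y)|&\le C\|u\|\,|x-y|^{\alpha-1}\qquad\text{if }\beta>2.\end{aligned}\tag{4}$$

Indeed, $\|\Phi_x-\Phi_y\|^2$ is a mixed difference of $\Phi$ which annihilates affine functions, so it is $O(|x-y|^{\min(\beta,2)})$. If $\beta>2$, the map $x\mapsto\Phi_x$ is $C^1$ [13, Section 4.3], and the same argument applies to $\partial_{x_i}\partial_{y_i}\Phi$.

Let $\|u\|_{C^1}$ be the largest of the supremum norms of $u$ and its first partial derivatives. Let $\|\cdot\|_*$ be the supremum norm in case (a) and the $C^1$ norm in case (b). If both cases hold, fix either one. By (4) and the Arzelà–Ascoli theorem, weak convergence in $\mathcal H$ implies convergence in $\|\cdot\|_*$.

Put $\ell(x)=\sum_ix_i$. Fix a nonzero smooth function $\chi\ge0$ whose support lies in the interior of $B$, avoids $V$, and is contained in $\{\ell>\frac12\}$. Define $\Psi:\mathbb R^d\to\mathcal H$ by $\Psi(x)=\chi(x)\Phi_x$, extended by zero, and let $J=\lceil\beta\rceil$.

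Suppose that points $y_j$ lie in a ball of radius $\rho$, and that $\sum_jc_j\pi(y_j)=0$ for all polynomials $\pi$ of degree less than $J$. Then

$$\Big\|\sum_jc_j\Psi(y_j)\Big\|\le C\rho^{\beta/2}\sum_j|c_j|. \tag{5}$$

To see this, expand the squared norm and apply Taylor's formula in $x$ to $\langle\Psi(x),\Psi(y)\rangle=\chi(x)\chi(y)\Phi(x,y)$. Similarly, a product of second differences in $x$ and in $y$ annihilates polynomials of total degree at most three. Hence

$$\|\Psi(y+z)-2\Psi(y)+\Psi(y-z)\|\le C|z|^{\alpha}. \tag{6}$$

### 2.2 Uncertainty function

The identity below is the classical variational property of the Delaunay triangulation; see [11].

**Lemma 1.** *We have*

$$e_X(x)=\min\Big\{\sum_{y\in X}\mu_y|y-x|^2:\ \mu_y\ge0,\ \sum\mu_y=1,\ \sum\mu_yy=x\Big\}. \tag{7}$$

*Thus $0\le e_X\le d$, the function $e_X+|x|^2$ is convex, and $e_X$ decreases as $X$ grows. If $1/\delta$ is an integer and $X\supset\partial B\cap\delta\mathbb Z^d$, then*

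$$e_X(x)\le\sqrt d\,\operatorname{dist}(x,X)+d\delta^2. \tag{8}$$

*Proof.* Take a Delaunay simplex containing $x$. Its open circumball contains no point of $X$, so

$$\sum\mu_y|y-x|^2=\sum\mu_y|y-x_C|^2-|x-x_C|^2\ge R^2-|x-x_C|^2 .$$

Barycentric coordinates give equality. The next three assertions follow from (7).

Every point of $\partial B$ is a mean of boundary grid points within distance $\sqrt d\,\delta$, which proves (8) on $\partial B$. For an interior point $x\notin X$, let $z\in X$ be nearest to $x$, and extend the ray from $z$ through $x$ to $y\in\partial B$. Write $x$ as a mean of $z$ and $y$, and replace $y$ by its grid points. The sum in (7) is then at most $|x-z||y-x|+d\delta^2$. □

### 2.3 Evaluation points near a hyperplane

From here through the proof of Theorem 1, its hypotheses are in force. For a unit vector $\theta$, let

$$R_\theta(t)=\int_{\theta\cdot y=t}\Psi(y)\,dS(y)\in\mathcal H .$$

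**Lemma 2.** *There is a hyperplane $\Pi=\{\theta\cdot y=t\}$ meeting $\{\chi>0\}$ such that*

$$\Lambda_\tau:=\tau^{-2}\big(R_\theta(t+\tau)-2R_\theta(t)+R_\theta(t-\tau)\big)$$

*converges in $\mathcal H$ to a limit $\Lambda$ as $\tau\to0$.*

*Proof.* Apply (5) to the $J$-th differences of $\Psi$ with step $2^{-j}$ in each coordinate direction. Plancherel's theorem gives

$$\int_{2^j\le|\xi|_\infty\le2^{j+1}}\|\widehat\Psi(\xi)\|^2d\xi\le C2^{-j\beta},\qquad j\ge0 .$$

The Fourier transform of $R_\theta$ is $\sigma\mapsto\widehat\Psi(\sigma\theta)$. Since $\widehat\Psi$ is bounded and $5-d<\beta$,

$$\int_{S^{d-1}}\int_{\mathbb R}\sigma^4\|\widehat\Psi(\sigma\theta)\|^2\,d\sigma\,d\theta=2\int_{\mathbb R^d}|\xi|^{5-d}\|\widehat\Psi(\xi)\|^2d\xi<\infty .$$

So $R_\theta''\in L^2(\mathbb R;\mathcal H)$ for some $\theta$. The quotient $\Lambda_\tau$ is the average of $R_\theta''$ against a hat function on $[t-\tau,t+\tau]$, and therefore converges at every Lebesgue point $t$. Choose such a point in the nonempty open set $\{\theta\cdot y:\chi(y)>0\}$. □

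The functional $\Lambda$ is an averaged second derivative across $\Pi$. It can be recovered from points whose distance to $\Pi$ is much smaller than their separation.

**Lemma 3.** *Let $0<\tau\le h\le1$. There are an $h$-separated finite set $Y\subset\{\chi>0\}$, within distance $\tau$ of $\Pi$, and an element $\lambda\in S(Y)$, such that*

$$\|\lambda-\Lambda_\tau\|\le C\big(h^{m-1/2}\tau^{-2}+h^{(d-1)/2}\big).$$

*Proof.* Split $\{1,\dots,3J\}$ into three sets $I_{-1},I_0,I_1$ of size $J$. For each $i$, let $(c_j)_{j\in I_i}$ be the Lagrange weights which recover the value at $0$ of a univariate polynomial of degree less than $J$ from its values on $I_i$. Put $a_{\pm1}=1$ and $a_0=-2$, and fix a unit vector $\eta\perp\theta$. For $y\in\Pi$ define

$$L(y)=\sum_{i=-1}^1a_i\sum_{j\in I_i}c_j\,\Psi(y+jh\eta+i\tau\theta).$$

By (5), each inner sum is within $Ch^{\beta/2}$ of $\Psi(y+i\tau\theta)$. Together with (6), this gives $\|L(y)\|\le C(h^{\beta/2}+\tau^2)$. Since $\sum_{I_i}c_j=1$, translation invariance gives $\int_\Pi L=\tau^2\Lambda_\tau$.

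Take a Poisson process of intensity $h^{1-d}$ on $\Pi$, and delete every point which has another point within distance $3Jh$. The remaining process $\mathcal Y$ is stationary, with intensity $\kappa=c(d,J)h^{1-d}>0$. Set

$$\lambda=\tau^{-2}\kappa^{-1}\sum_{y\in\mathcal Y}L(y),$$

so that $\mathbb E\lambda=\Lambda_\tau$.

Partition $\Pi$ into cubes of diameter $h$. Each cube contains at most one point of $\mathcal Y$, and $O(h^{1-d})$ cubes meet the support of $L$. Cubes more than $6Jh$ apart make independent contributions to the sum. Consequently

$$\mathbb E\|\lambda-\Lambda_\tau\|^2\le Ch^{d-1}\tau^{-4}(h^{\beta/2}+\tau^2)^2 .$$

Choose a realization satisfying this bound. Let $Y$ consist of the points $y+jh\eta+i\tau\theta$, with $y\in\mathcal Y$ and $j\in I_i$, at which $\chi>0$. Their projections on $\Pi$ are $h$-separated. □

### 2.4 A nonnegative bump in the interpolant

Define a closed set $A$ and a smooth weight $b\ge0$ by

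$$\begin{aligned}
\text{(a)}\quad&A=V\cup\partial B\cup\{x\in B:\ell(x)\le\tfrac12\},&&b=\chi;\\
\text{(b)}\quad&A=V\cup\partial B,&&b=\omega\prod_ix_i(1-x_i)\prod_{v\in V}|x-v|^2 .
\end{aligned}$$

Let $\mathcal H_0$ consist of the smooth functions in $\mathcal H$ which vanish on $A$. It contains $b\pi$ for every polynomial $\pi$, and it can interpolate any data on a finite subset of $B\setminus A$. Let $\mathcal E$ be the closure of $\mathcal H_0$ in the norm

$$\|g\|_{\mathcal E}=\|g\|_{H^s(B)}+\|g\|_{\mathrm{Lip}(s-1/2)} .$$

The Banach space $\mathcal E$ contains $C_c^\infty(B\setminus A)$. This is immediate in case (a). In case (b), approximate $g/b$ by polynomials in $C^k(B)$ with $k>s$.

**Lemma 4.** *There is $q\in\mathcal H$ with $q\ge0$, $q|_A=0$ and $\chi q\not\equiv0$, which has the following property. Let $Z=\{q=0\}$. Whenever $1/\delta$ is a positive integer, there are a finite set $X$ and a nonempty open set $\mathcal G\subset\mathcal E$ such that:*

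1. *$X\supset V\cup(\partial B\cap\delta\mathbb Z^d)$, every point of $Z$ is within $2\delta$ of $X$, and $q<\delta$ on $X$;*
2. *for every $g\in\mathcal G$ and every finite $X'$ with $X\subset X'\subset X\cup A$,*

$$\|g\|_{\mathcal E}<\delta,\qquad\|P_{X'}g-q\|_*<\delta. \tag{9}$$

*Proof.* **The function $q$.** Let $w(x)=b(x)(\theta\cdot x-t)^2\in\mathcal H_0$. The definition of $\Lambda_\tau$ gives

$$\langle\Lambda,w\rangle=2\int_\Pi\chi b\,dS>0 .$$

For small $h$ put $\tau^2=h^{m-1/2}\log(1/h)$. Since $m>\frac52$, we have $\tau\le h$. Lemmas 2 and 3 provide sets $Y_h$ and elements $\lambda_h\in S(Y_h)$ with $\lambda_h\to\Lambda$ in $\mathcal H$.

Let $F_h$ be a finite $h$-dense subset of $\{x\in B:\operatorname{dist}(x,\Pi)\ge2h\}$. Let $u_h$ be the element of least norm in $\mathcal H$ subject to

$$u=w\ \text{ on }Y_h,\qquad u=0\ \text{ on }A,\qquad u\ge0\ \text{ on }F_h. \tag{10}$$

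Since $w$ is feasible, $\|u_h\|\le\|w\|$. Along a sequence $h\to0$, the functions $u_h$ converge weakly, and hence in $\|\cdot\|_*$, to some $q$. By continuity, $q\ge0$ on $B$ and $q=0$ on $A$. Moreover,

$$\langle\Lambda,q\rangle=\lim\langle\lambda_h,u_h\rangle=\lim\langle\lambda_h,w\rangle=\langle\Lambda,w\rangle>0 .$$

Since $\langle\Lambda_\tau,q\rangle$ is a combination of integrals of $\chi q$, it follows that $\chi q\not\equiv0$.

Put $E_h=Y_h\cup A\cup\{x\in F_h:u_h(x)=0\}$. If $v\in\mathcal H$ vanishes on $E_h$, then $u_h+\varepsilon v$ satisfies (10) for small $\varepsilon$ of either sign, because $F_h$ is finite. Hence $u_h\perp v$, and therefore

$$u_h\in\overline{\operatorname{span}}\{\Phi_x:x\in E_h\}. \tag{11}$$

**A small function with the same data.** Fix a smooth $\psi$ supported in the ball of radius $\frac14$, with $\psi(0)=1$. Let $T_h$ be a maximal $\delta$-separated subset of $\{z\in Z:\operatorname{dist}(z,E_h)\ge\delta\}$, and set

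$$g_h(x)=\sum_{y\in Y_h}w(y)\,\psi\Big(\frac{x-y}h\Big)+\sum_{z\in T_h}u_h(z)\,\psi\Big(\frac{x-z}\delta\Big).$$

For small $h$, we have $g_h\in C_c^\infty(B\setminus A)$ and $g_h=u_h$ on $E_h\cup T_h$.

The bumps in the first sum are disjoint, have height $O(\tau^2)$, and occupy volume $O(h)$. For each integer $k\ge0$, this sum has $C^k$ norm $O(\tau^2h^{-k})$ and $H^k$ norm $O(\tau^2h^{1/2-k})$. By the interpolation inequalities, its $\mathcal E$ norm is at most

$$C\tau^2h^{1/2-s}=Ch^{m-s}\log(1/h)\longrightarrow0 .$$

The second sum has $\mathcal E$ norm at most $C_\delta\max_Z|u_h|$, which also tends to zero. Finally, $|u_h|\le C\tau^2$ on $E_h$ and $q=0$ on $T_h$. We may thus fix $h$ so that $\|g_h\|_{\mathcal E}<\delta$, $\|u_h-q\|_*<\delta/3$, and $q<\delta$ on $E_h\cup T_h$.

**The set $X$.** Let $X=(E_h\setminus A)\cup T_h\cup A'$, where $A'$ is a finite $\delta$-dense subset of $A$ containing $V$ and the boundary grid. The first assertion then holds. By (11), enlarging $A'$ makes the distance in $\mathcal H$ from $u_h$ to $S(X)$ as small as we wish. For $X\subset X'\subset X\cup A$ we have $P_{X'}g_h=P_{X'}u_h$, and

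$$\|P_{X'}u_h-u_h\|\le\operatorname{dist}(u_h,S(X)).$$

We can therefore arrange that $\|P_{X'}g_h-q\|_*<2\delta/3$ for all such $X'$.

It remains to pass to a neighborhood of $g_h$. For $y\in X\setminus A$, choose $v_y\in\mathcal H_0$ equal to $1$ at $y$ and to $0$ on the rest of $X$. Any $k\in\mathcal E$ agrees on $X\cup A$ with $\sum_yk(y)v_y$. Thus $\|P_{X'}k\|_*\le C_X\|k\|_{\mathcal E}$ uniformly in $X'$, and a small ball about $g_h$ serves as $\mathcal G$. □

### 2.5 Minimization of the search function

*Proof of Theorem 1.* Choose a closed ball $D\subset\{\chi q>0\}$ and a smooth $\zeta\ge0$ supported in $D$, with maximum $1$. There is a smooth $f_0\in\mathcal H$ with

$$f_0(0)=0,\qquad\|f_0-(\ell-2d\zeta)\|_{C^1}<\tfrac14 .$$

In case (a), take $\ell-2d\zeta$ itself. In case (b), approximate its quotient by $\omega$ with a polynomial vanishing at $0$. Let

$$\mathcal U=\{f_0+k:\ k\in\mathcal E,\ \|k\|_{C^1}<\tfrac14\}.$$

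Every $f\in\mathcal U$ differs from $\ell-2d\zeta$ by at most $\ell/2$. Hence

$$f(0)=0,\qquad f\ge\ell/2\ \text{ on }B\setminus D,\qquad\min_Bf\le-1. \tag{12}$$

Fix $\bar K$. Call $f\in\mathcal U$ *trapped* if, for some initial set, no run with $0\le K_n\le\bar K$ has an evaluation point in $D$. By (12), all these runs have gap at least $1$. We show that the trapped functions contain a dense open subset of $\mathcal U$. Baire's theorem, applied to $\bar K=1,2,\dots$, then proves Theorem 1.

Take $\tilde f\in\mathcal U\cap(f_0+\mathcal H_0)$. Such functions are dense in $\mathcal U$. We choose constants $a,\sigma,M,\delta$ in this order. Let $C$ be the constant in (4).

- In case (a), let $a=\frac12$. In case (b), take $0<a\le\frac12$ with $2\bar Ka\le\frac18$ and $C\|\tilde f\|(3a)^{\alpha-1}\le\frac18$.
- Take $\sigma>0$ so small that $W=\{x\in B:\operatorname{dist}(x,Z)\le\sigma\}$ misses $D$, and
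$$C\|\tilde f\|(3\sigma)^{\min(\alpha,1)}+\bar K(3\sqrt d\,\sigma+d\sigma^2)\le a/8 .$$
- Since $\inf_{B\setminus W}q>0$, we can take $M\ge1$ with
$$M\inf_{B\setminus W}q>\|\tilde f\|\sup_x\|\Phi_x\|+\bar Kd+1 .$$
- Take $\delta$ with $1/\delta$ an integer, $\delta\le\sigma$, $\delta<\min_Dq$ and $M\delta\le a/8$.

Let $X$ and $\mathcal G$ be given by Lemma 4. Then $X\cap D=\emptyset$. For small $\delta$, the open set $\tilde f+M\mathcal G$ lies in $\mathcal U$, arbitrarily near $\tilde f$. It suffices to show that each $f=\tilde f+Mg$ in this set is trapped by the initial set $X$.

Let $X\subset X'\subset X\cup A$ and $0\le K\le\bar K$. Put $r=\tilde f-P_{X'}\tilde f$, so that $r|_X=0$ and $\|r\|\le\|\tilde f\|$. The search function is

$$c=\tilde f-r+Mq+M(P_{X'}g-q)-Ke_{X'}, \tag{13}$$

and $c(0)=f(0)=0$.

Outside $W$, the choice of $M$ gives $c>0$, since $\tilde f-r=P_{X'}\tilde f$ has norm at most $\|\tilde f\|$. On $W$ we have $\operatorname{dist}(x,X)\le3\sigma$, so (4), (8), (9) and (12) give

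$$c\ge\ell/2-a/4\qquad\text{on }W. \tag{14}$$

Thus every global minimizer of $c$ lies in $\{\ell<a\}$.

In case (a), this set is contained in $A$. By induction $X_n\subset X\cup A$ for all $n$, and $D$ is never sampled.

In case (b), choose a multiple $a'$ of $\delta$ in $[a,2a]$. The set $X$ contains $0$ and the points $a'\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. On $\{\ell\le a\}$ we estimate three terms of (13).

- Using these $d+1$ points in (7) gives $Ke_{X'}\le\bar Ka'\ell\le\ell/8$.
- By Rolle's theorem, $\partial_ir$ vanishes between $0$ and $a'\mathbf e_i$. By (4), $|\partial_ir|\le\frac18$, and hence $|r|\le\ell/8$.
- The function $M(P_{X'}g-q)$ vanishes at $0$ and has $C^1$ norm at most $\frac18$. Its absolute value is therefore at most $\ell/8$.

Since $q\ge0$ and $\tilde f\ge\ell/2$ on this set, we obtain $c\ge\ell/8$ there. The unique global minimizer of $c$ is the vertex $0$, which has already been evaluated. So $X_n=X$ for all $n$. □

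**Remark 2.** The adaptive rule of [1] takes $K=\inf(p-y_0)/e$, where $y_0\le\min_Bf$. The proof shows that $p-\bar Ke>-1$ on $B$. Hence, for the function of Theorem 1, the first adaptive value of $K$ is unbounded over initial sets, even when $y_0$ is the exact minimum.

*Proof of Theorem 2.* Write $e_n=e_{X_n}$ and $r_n=f-P_{X_n}f$. Then $r_n$ vanishes on $X_n$ and $\|r_n\|\le\|f\|$. With the optimal weights in (7), the estimate (4) and Jensen's inequality give

$$|r_n(x)|=\Big|\sum_y\mu_y\big(r_n(y)-r_n(x)-\nabla r_n(x)\cdot(y-x)\big)\Big|\le C\|f\|\,e_n(x)^{\alpha/2}.$$

Let $\varepsilon$ denote the quantity (3). Comparing $x_n$ with a minimizer of $f$ gives $c_n(x_n)\le\min_Bf+\varepsilon$. Therefore

$$f(x_n)\le\min_Bf+\varepsilon+Ke_n(x_n)+C\|f\|\,e_n(x_n)^{\alpha/2},$$

and it suffices to prove that $\inf_ne_n(x_n)=0$.

This is clear if a point is repeated. Otherwise, infinitely many $x_n$ lie in the relative interior of one face of $B$, possibly $B$ itself. Among these, choose $x_j,x_n$ with $j<n$ and $\rho=|x_n-x_j|$ arbitrarily small. The function

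$$\varphi(t)=e_n\big(x_j+t(x_n-x_j)\big)+t^2\rho^2$$

is convex, is defined slightly beyond $t=1$, and vanishes at $0$. By (4), the interpolants have a common Lipschitz constant $L$. Since $x_n$ minimizes $c_n$, we have $e_n(y)\le e_n(x_n)+(L/K)|y-x_n|$ on $B$. Hence

$$e_n(x_n)\le\varphi(1)\le\varphi'(1+)\le L\rho/K+2\rho^2 ,$$

which is arbitrarily small. □

### 2.6 The curvature condition

As in Mairhuber's theorem [7], the difference between one and several variables is topological. In several variables, a regular zero of the error lies on a curve of zeros. Nodes can be added along this curve without changing a nested interpolant.

*Proof of Theorem 3.* Write $r=f-P_Xf$. Call $(X,f,z,v)$ a *state* if:

- $f\in C^2(B)$, $I\preceq\nabla^2f\preceq3I$ on $B$, and $\nabla^2f=2I$ near the interior point $z$;
- $r(z)=0$, $\nabla r(z)\ne0$, and $v$ is a unit vector orthogonal to $\nabla r(z)$.

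The *value* of the state is $Q=v^T\nabla^2r(z)v$.

For a first state, take $X=V\cup\{z\}$ and $f=|x|^2+\varepsilon g_0$. Here $g_0$ is smooth, vanishes on $X$, and is affine and nonconstant near $z$. Since $P_Xg_0=0$, a suitable small $\varepsilon$ gives $\nabla r(z)\ne0$. The vector $v$ exists because $d\ge2$.

We show that adding $k=d+2$ nodes either raises the value by a constant depending only on $d$, or gives the desired bound at once.

**The new nodes.** By the implicit function theorem, there is a $C^2$ curve $\gamma$ in $\{r=0\}$ with $\gamma(0)=z$, $\gamma'(0)=v$ and $v\cdot(\gamma(t)-z)=t$. Fix a large $L\ge1$, and then a small $\rho$. We require that the ball of radius $(k+2)\rho$ about $z$ lie in the interior of $B$, that $\nabla^2f=2I$ on it, and that it contain no point of $X$ except possibly $z$. Set

$$X'=X\cup\{\gamma(\rho),\dots,\gamma(k\rho)\}.$$

Since $r$ vanishes on $X'$, nestedness gives $P_{X'}f=P_Xf$.

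The interpolants on $X'$ which vanish on $X$ form a space of dimension $d+2$. It contains a nonzero $u$ with $u(z)=0$ and $\nabla u(z)=0$. The Hessian of $u$ cannot vanish on all of $\gamma([0,k\rho])$, since then all its data would vanish. Normalize $u$ so that

$$\max_{0\le t\le k\rho}\ \max\Big\{\big|\gamma'(t)^T\nabla^2u(\gamma(t))\gamma'(t)\big|,\ \ L^{-1}\|\nabla^2u(\gamma(t))\|_{\rm op}\Big\}=1, \tag{15}$$

and let $t'$ attain the maximum. On the arc, $|\nabla u|=O(L\rho)$. So $\varphi=u\circ\gamma$ satisfies $\varphi(0)=\varphi'(0)=0$, and $|\varphi''|\le2$ for small $\rho$. Extend $\varphi$ to a $C^2$ function on $\mathbb R$ with the same bound.

**The new cost function.** Let $\vartheta$ be a fixed smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Put

$$\tilde\varphi(t)=\varphi(t)-\vartheta\Big(\frac{t-t'}\varepsilon\Big)\big(\varphi(t)-\varphi(t')-\varphi'(t')(t-t')\big).$$

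For small $\varepsilon$, this function has the same values and first derivatives as $\varphi$ at $t'$ and at $0,\rho,\dots,k\rho$. It is affine near $t'$, and $|\tilde\varphi''|$ is bounded by an absolute constant. Define

$$g(x)=\tilde\varphi\big(v\cdot(x-z)\big)\,\Theta\big((x-z)/\rho\big),$$

where the fixed smooth cutoff $\Theta$ equals $1$ on the ball of radius $k+1$ and is supported in the ball of radius $k+2$. For small $\rho$, we have $g=u$ on $X'$, and $g$ is affine near $z'=\gamma(t')$. Also $|\nabla g|=O(\rho)$ and $\|\nabla^2g\|_{\rm op}\le C_0$, with $C_0$ depending only on $d$.

Set $f^+=f\pm g/C_0$. Its error on $X'$ is

$$r^+=r\pm(g-u)/C_0 .$$

At $z'$, both $r^+$ and its derivative along $v'=\gamma'(t')/|\gamma'(t')|$ vanish. As $\rho\to0$, we have $v'\to v$, $\nabla r^+(z')\to\nabla r(z)\neq0$, and

$$\nabla^2r^+(z')=\nabla^2r(z)\mp\nabla^2u(z')/C_0+o(1).$$

The support of $g$ lies where $\nabla^2f=2I$, so $(X',f^+,z',v')$ is a state for either sign.

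If the first term in (15) attains the maximum, one sign raises the value by at least $1/(2C_0)$. If the second does, one sign gives

$$\lambda_{\max}\big(\nabla^2r^+(z')\big)\ge L/C_0-\|\nabla^2r(z)\|_{\rm op}-1 .$$

This exceeds the desired bound when $L$ was chosen large enough, and we stop. At most $\lfloor(N-1)/(d+2)\rfloor$ steps therefore prove the inequality, with $c=1/(2C_0(d+2))$.

If the scheme reproduces affine functions, replace the final $f$ by $f-\nabla f(z)\cdot x$. The error is unchanged, and $z$ becomes the global minimizer by convexity. □

## 3 Results

Call Algorithm 1 *reliable* on a class of cost functions if, for each member, the supremum of the gap over initial sets and runs tends to zero as the constant $K$ tends to infinity. The descriptions of native spaces used below are standard [3, 15].

**The cubic spline.** The interpolant of [1] minimizes Duchon's seminorm. Add to the squared seminorm the squared values at $d+1$ affinely independent vertices of $B$. This leaves the interpolant unchanged and gives a Hilbert norm on $H^{(d+3)/2}(B)$. Its reproducing kernel is obtained from $|x-y|^3$ by affine corrections in each variable, and is admissible of order $3$.

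**Corollary 1.** *Let $d\ge3$.*

1. *With the cubic spline, Algorithm 1 is not reliable on $C^2(B)$. For $s>d/2$, it is reliable on $H^s(B)$ if and only if $s\ge(d+3)/2$.*
2. *If $d$ is odd and $k$ is an integer, it is reliable on $C^k(B)$ with the cubic spline if and only if $k\ge(d+3)/2$. No admissible kernel of order $\beta>2$ is reliable for a smaller $k$.*

*Proof.* The first part follows from Theorems 1 and 2 with $\beta=3$. For the second, $C^{(d+3)/2}(B)\subset H^{(d+3)/2}(B)$. If $\beta>2$, Theorem 1 applies with some $s>(d+2)/2$ and gives a counterexample in $C^{(d+1)/2}(B)$. □

In three variables, for example, $C^3$ cost functions have gap $O(K^{-3})$ by (3). Some $C^2$ cost function has worst gap at least $1$ for every $K$.

**Matérn kernels.** With smoothness parameter $\nu$, the native space is $H^{\nu+d/2}(B)$, and the kernel is admissible of every order $\beta<2\nu$. For $d\ge2$, reliability on $C^2(B)$ fails whenever $d+2\nu>5$.

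**Gaussian and inverse multiquadric kernels.** These satisfy (b) for every $\beta>2$, with $\omega$ a suitable Gaussian. For $d\ge2$ they are not reliable on $C^k(B)$ for any finite $k$.

**Other kernels.** No admissible kernel of order $\beta>1$ is reliable on $C^2(B)$ when $d\ge4$. When $d\ge5$, no admissible kernel of any order is.

## 4 Conclusions

With cubic splines in one variable, the curvature assumption of Δ-DOGS follows from a bound on $f''$. In two or more variables, no linear nested scheme which reproduces affine functions has this property. From three variables on, convergence itself can fail for a $C^2$ cost function, however large $K$ is, for every admissible kernel of order greater than two. In odd dimensions $d\ge3$, the cubic spline is reliable with the fewest continuous derivatives possible among these kernels.

The examples use specially constructed initial sets, which the algorithm permits. They do not decide what happens when a run starts from the vertices alone or from a random design, and they do not show that the adaptive version fails when $K_n$ is unbounded. In even dimensions, the reliability of the cubic spline on $C^{d/2+1}(B)$ is not settled here. This includes $C^2$ cost functions in the plane.
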